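\documentclass[10pt]{article}
\usepackage{amssymb, amsmath, amsthm, fullpage}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Bbar}{\overline{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\bf Testing stratified interference\\ in two-stage experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of two-stage experiments usually assume stratified interference: spillovers may depend on how many members of a cluster are treated, but not on which ones. We ask what this rules out when nothing is known about who influences whom and clusters may differ in arbitrary ways. Conditional randomization tests have no power against models that are symmetric in the members of a cluster. We show that the assumption can nonetheless be refuted in such models. We characterize its testable implications exactly when one member per cluster is treated, and exactly for symmetric Gaussian models with at least two members in each arm. For symmetric models with outcomes in $[0,1]$ and $k$ of $n$ members treated, we characterize them up to a Wasserstein error of $3k/(2n)$.

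Our main result concerns contagion from treated to untreated members under unobserved cluster-level confounding. With one treated member, no valid test can detect it. With any fixed number $k\ge2$, it is detectable in sufficiently large clusters, however weak the contagion and however strong the confounding. This requires that contagion be monotone, that the confounding order treated and untreated outcomes in the same way, and some regularity. In a linear Gaussian model we find the exact threshold at each cluster size. Finally, for bounded outcomes we give a lower confidence bound for the size of the violation that is justified by the randomization alone. The resulting test is consistent against every symmetric model that any valid test can detect.
\end{abstract}

\section{Introduction}

A two-stage experiment first assigns clusters to treatment saturations and then picks the treated members of each cluster at random. Most analyses rest on two assumptions. \textit{Partial interference} confines spillovers to the cluster \citep{sobel}. \textit{Stratified interference} adds that an individual is affected by the number of treated neighbors and not by their identities \citep{hh,manski13}. The second assumption underlies standard results on variance estimation and design \citep{hh,liu,baird}. It is also a substantive claim, since it says that a planner cannot change an untreated person's outcome by choosing whom to treat. \citet{bf} adopt it in their study of student absenteeism, where one student was treated in each treated household, and they close by proposing that it be relaxed.

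A natural first question is whether the data can contradict it. The usual tool is a conditional randomization test, which fixes the treatments of some focal units and re-randomizes the rest \citep{aronow,aei,bft,puelz,hy}. Such a test can reveal, say, that treating the oldest sibling has a larger spillover effect than treating the youngest. Relatedly, \citet{choi} gives lower confidence bounds on the number of units affected by the treatment of others. On the negative side, \citet{gao} show that no test of an exposure mapping has uniform power against a richer one. This leaves the question of which violations of stratified interference can be detected.

The hard case is also the most familiar one. Suppose that people respond differently to treatment, for unobserved reasons, and that their responses spread to their neighbors. Then it matters who is treated, but no observed characteristic says how. Correlation between treated and untreated outcomes is not evidence, because stratified interference allows arbitrary common causes within a cluster. This is a version of the problem of separating contagion from confounding \citep{manski93,shalizi}. Existing solutions restrict the confounding or use further data, such as variance restrictions across group sizes \citep{graham}, repeated observations \citep{versteeg}, or negative controls \citep{egami}.

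We make three contributions. First, we determine what stratified interference implies. With one treated member per cluster, it places no restriction on that member's outcome. With a fixed number of treated members, bounded outcomes and no use of member labels, it has a single implication in the limit of large clusters: given the distribution of the untreated outcomes, the treated outcomes are a mixture of independent and identically distributed (i.i.d.)\ draws. For clusters with at least two members in each arm we give a variance inequality, which is the only implication for symmetric Gaussian models.

Second, we show that a second treated member changes what the experiment can reveal (Theorem~\ref{th:contagion}). We study a nonparametric class of models with contagion from treated to untreated members and a confounder of any dimension. With one treated member, every model in the class is observationally equivalent to stratified interference. With two or more, and under a monotonicity condition, a model is refutable in large clusters if and only if contagion is present. The model and the monotonicity condition are used only for power. The null hypothesis places no restriction on confounding.

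Lastly, for bounded outcomes we give a finite-sample lower confidence bound for the size of the violation. In symmetric models it converges to the best possible bound, uniformly in the cluster size. For a fixed number treated and $N$ clusters, the rate is $N^{-1/2}$ for binary outcomes. In general it is $1/\log N$, and we show that this uniform rate cannot be improved.

Several ideas come from other fields. The null hypothesis has the form of a local hidden variable model, so our inequalities are of the type introduced by \citet{bell}. See \citet{fine} for the link to marginal problems and \citet{robins} for the link to interference; \citet{versteeg} use inequalities of this type to rule out latent homophily. Nonnegative covariance between two items, given the remaining items, is a known consequence of monotone one-factor models in psychometrics \citep{rosenbaum,holland}. Here a similar restriction follows from the randomization, with no factor model. We also use the comparison of sampling with and without replacement from \citet{diaconis}. To our knowledge, the resulting characterizations of stratified interference and the contagion theorem are new.

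Section~\ref{sec:setup} gives the setup, and Section~\ref{sec:estimands} defines the size of a violation. Section~\ref{sec:implications} derives the testable implications, Section~\ref{sec:contagion} treats contagion, and Section~\ref{sec:inference} covers inference. Section~\ref{sec:discussion} discusses limitations. All proofs are in the supplementary materials at the end.

\subsection{Motivating example: Two treated students per school}\label{sec:example}

Suppose that two of the $n$ students in each school are urged to join a program. Each joins independently with probability $\eta\in(0,1/2]$, where $\eta$ is unobserved and varies arbitrarily across schools. Call their outcomes $A_1$ and $A_2$. Every other student then joins independently with probability $\eta+\beta(A_1+A_2)$, where $0\le\beta\le1/4$. Let $\Bbar$ be the share of untreated students who join.

If $\eta$ varies, the treated outcomes are positively correlated with $\Bbar$ even when $\beta=0$. Now consider the product
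\[
U=(A_1-\Bbar)(A_2-\Bbar).
\]
Under stratified interference, $\Bbar$ barely depends on which two students are picked. The two factors are then nearly independent draws from the same list of numbers, so their expected product is nearly a square. Proposition~\ref{prop:directed} gives $\E U\ge-5/(n-1)$, whatever the potential outcomes. In the model above, however,
\begin{equation}\label{eq:example}
\E U\le-\frac{\beta\,\E\eta}{4}+\frac1{4(n-2)}.
\end{equation}
Thus any $\beta>0$ contradicts stratified interference once schools are large enough. Intuitively, contagion makes $\Bbar$ a common effect of $A_1$ and $A_2$, and adjusting for a common effect can induce negative dependence between them. With one treated student there is no such product to form.

\section{Setup and assumptions}\label{sec:setup}

\subsection{Potential outcomes and assignment mechanism}

We condition on the first stage of randomization and consider $N$ clusters of size $n$, each with $k$ treated and $r=n-k$ untreated members, where $1\le k\le n-1$. Stratified interference does not link different sizes or saturations, so these can be handled separately. Let $Z_i\subset\{1,\dots,n\}$ be the set of treated members in cluster $i$. The sets $Z_1,\dots,Z_N$ are independent and uniform over subsets of size $k$.

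We maintain partial interference throughout and write $Y_{ij}(z)$ for the outcome of member $j$ of cluster $i$ when $Z_i=z$. We call the array $Y_i=\{Y_{ij}(z)\}_{j,z}$ the \textit{schedule} of cluster $i$. The null hypothesis is the following assumption of \citet{hh}.

\begin{assumption}[Stratified Interference]\label{as:si}
There are numbers $a_{ij}$ and $b_{ij}$ such that, for all $i$, $j$ and $z$,
\[
Y_{ij}(z)=a_{ij}\ \text{ if } j\in z \qquad\text{and}\qquad Y_{ij}(z)=b_{ij}\ \text{ if } j\notin z.
\]
\end{assumption}

For $k=1$, these are the outcomes $Y_{ij}(1,1)$ and $Y_{ij}(1,0)$ of \citet{bf}. We call a schedule of this form \textit{stratified}, and we drop the index $i$ when discussing a single cluster.

\subsection{Models and tests}

A test is \textit{valid} at level $\alpha$ if, for every fixed population satisfying Assumption~\ref{as:si}, it rejects with probability at most $\alpha$ over the randomization. To study power, we draw the schedules i.i.d.\ and independently of the assignments. The data then depend only on the \textit{model} $P=(P_z)_z$, where $P_z$ is the law of $(Y_1(z),\dots,Y_n(z))$.

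\begin{definition}[Compatible and symmetric models]
A model is \emph{compatible} if it is generated by some random schedule that is stratified with probability one. Otherwise it is \emph{refutable}. A model is \emph{symmetric} if the pairs $(\mathbf 1\{j\in Z\},Y_j(Z))$, $j=1,\dots,n$, are exchangeable.
\end{definition}

No valid test has power above $\alpha$ against a compatible model, as we see by conditioning on the stratified schedules that generate it. Symmetry says that the labels of the members carry no information. It holds for any mechanism once the members are labeled at random, so it describes a researcher who has no individual covariates or network data.

\subsection{Conditional randomization tests}

Following \citet{bft}, a conditional randomization test draws a conditioning variable $C$ from a distribution that depends only on $\mathbf Z=(Z_1,\dots,Z_N)$. The value of $C$ determines a set of focal units. For their outcomes to be imputable under Assumption~\ref{as:si}, $C$ must also determine their treatments. The test is a function of $C$, $\mathbf Z$ and the focal outcomes. For each fixed vector of focal outcomes, it rejects with probability at most $\alpha$ under the law of $\mathbf Z$ given $C$.

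\begin{proposition}[Conditional randomization tests and symmetric models]\label{prop:crt}
Every such test has power at most $\alpha$ against every symmetric model, for every $N$.
\end{proposition}

In particular, these tests cannot detect the contagion in Section~\ref{sec:example}.

\section{Estimands}\label{sec:estimands}

We next measure how badly the assumption fails. Except in Theorem~\ref{th:one}(i) and Sections~\ref{sec:moments} and~\ref{sec:linear}, outcomes from now on lie in $[0,1]$. This costs nothing for testing, since a strictly increasing map of the real line onto $(0,1)$ does not affect compatibility.

\begin{definition}[Size of the violation]
For a schedule $Y$, let
\[
\delta(Y)=\min_{a,b\in[0,1]^n}\E_Z\bigg[\frac1k\sum_{j\in Z}|Y_j(Z)-a_j|+\frac1r\sum_{j\notin Z}|Y_j(Z)-b_j|\bigg].
\]
The finite sample estimand is $\overline\delta=N^{-1}\sum_i\delta(Y_i)$.
\end{definition}

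Thus $\overline\delta$ is the average amount by which outcomes must be changed to remove their dependence on who else is treated. It is zero exactly when Assumption~\ref{as:si} holds. It is not identified, and we seek its sharp lower bound.

Let $\cP$ be the set of distributions on $[0,1]$, with the metric $w(F,F')=\int_0^1|F(t)-F'(t)|\,dt$. We summarize a cluster by $O=(F,G)$, the empirical distributions of its treated and untreated outcomes. The distance between two summaries is $w(F,F')+w(G,G')$. For two laws $Q,Q'$ of summaries, the Wasserstein distance $W(Q,Q')$ is the smallest expected distance over all couplings. Let $\cS$ be the set of laws of $O$ generated by random stratified schedules, and define
\[
\Delta(Q)=W(Q,\cS)=\min_{Q'\in\cS}W(Q,Q').
\]
We write $\Delta(P)$ when $Q$ is the law of $O$ under the model $P$.

\begin{proposition}[Sharp lower bound]\label{prop:sharp}
Every random schedule $Y$ that generates $P$ satisfies $\E\,\delta(Y)\ge\Delta(P)$. If $P$ is symmetric, some such schedule attains equality. In particular, a symmetric model is refutable if and only if $\Delta(P)>0$.
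\end{proposition}

\section{Testable implications}\label{sec:implications}

Proposition~\ref{prop:sharp} is exact but implicit. We now give explicit conditions.

\subsection{One treated member}

We begin with the design of \citet{bf}. For binary outcomes, the untreated outcomes when $j$ is treated specify every coordinate of a point of $\{0,1\}^n$ except the $j$th. They therefore specify an edge $e$ of the cube. Let $p(e)$ be the probability of these outcomes under $P_{\{j\}}$.

\begin{theorem}[One treated member]\label{th:one}
Let $k=1$.
\begin{enumerate}
\item[(i)] A model is compatible if and only if there is a random vector $(b_1,\dots,b_n)$ such that, for every $j$, $(b_l)_{l\ne j}$ has the law of the untreated outcomes under $P_{\{j\}}$.
\item[(ii)] For binary outcomes, this holds if and only if every walk $e_1,\dots,e_{2t+1}$ of odd length on the cube satisfies
\[
p(e_1)-p(e_2)+p(e_3)-\dots+p(e_{2t+1})\ge0.
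\]
\end{enumerate}
\end{theorem}

The treated member's outcome plays no role. When $n=2$, as in 3,169 of the 3,876 households in the attendance study, every model is compatible. When $n=3$, a symmetric binary model is compatible if and only if the two untreated members disagree with probability at most $2/3$. This is the familiar constraint on three binary variables \citep[see][]{suppes}.

\subsection{Several treated members in large clusters}

Let $\cD$ be the set of laws of $(F,G)$ that arise as follows. First draw a pair $(\mu,G)\in\cP^2$ from any distribution. Then let $F$ be the empirical distribution of $k$ i.i.d.\ draws from $\mu$. If $A_1,\dots,A_k$ lists the treated outcomes in random order, membership in $\cD$ means that they are a mixture of i.i.d.\ draws conditionally on $G$. The set $\cD$ does not depend on $n$.

\begin{theorem}[Large clusters]\label{th:large}
For all $n$ and $k$, and every law $Q$ of the summary,
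\[
|\Delta(Q)-W(Q,\cD)|\le\frac{3k}{2n}.
\]
Hence, if $k$ is fixed and the summary laws $Q_n$ converge to $Q$ as $n\to\infty$, then $\Delta(Q_n)\to W(Q,\cD)$, and the limit is zero if and only if $Q\in\cD$. For $k=2$ and binary outcomes, $Q\in\cD$ if and only if $\Cov_Q(A_1,A_2\mid G)\ge0$ almost surely.
\end{theorem}

The covariance condition concerns the limit law. At finite $n$ one should not condition on the exact untreated count, which can reveal the treated count when the cluster total is fixed.

\subsection{Second moments}\label{sec:moments}

Now let outcomes be real. Let $T_1$ and $T_0$ be the treated and untreated totals in a cluster, and let $\sigma_1^2$ and $\sigma_0^2$ be the expected within-cluster sample variances of the two groups. Put $\kappa=kr/n$ and $D_h=\Var(T_h)-\kappa\sigma_h^2$ for $h=0,1$.

\begin{theorem}[Variance inequality]\label{th:gauss}
Let $2\le k\le n-2$. Every compatible model with finite second moments satisfies
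\begin{equation}\label{eq:var}
\Var(t_1T_1+t_0T_0)\ge\kappa\,(|t_1|\sigma_1-|t_0|\sigma_0)^2\qquad\text{for all real }t_1,t_0.
\end{equation}
Equivalently,
\begin{equation}\label{eq:cov}
D_1\ge0,\qquad D_0\ge0,\qquad|\Cov(T_1,T_0)|\le\kappa\sigma_1\sigma_0+\sqrt{D_1D_0}.
\end{equation}
Conversely, a symmetric model in which each $P_z$ is Gaussian is compatible if it satisfies \eqref{eq:var}.
\end{theorem}

Necessity is the Cauchy--Schwarz bound on the unidentified covariance in a randomization variance of the kind derived by \citet{neyman}. The inequality restricts competition as well as contagion. For example, if members divide a prize of the same fixed size in every cluster, then $T_1+T_0$ is constant, and stratified interference forces $\sigma_1=\sigma_0$.

\section{Contagion}\label{sec:contagion}

\subsection{A nonparametric class of models}

We now generalize the motivating example. Each cluster has an unobserved state $\eta$, drawn from an arbitrary law $\pi$ on a Polish space. Given $\eta$, the treated outcomes $A=(A_1,\dots,A_k)$ are i.i.d.\ with density $f(\cdot\mid\eta)$ with respect to a finite measure $\nu$ with support $\cA\subset[0,1]$. Given $\eta$ and $A$, the untreated outcomes are i.i.d.\ with law $\Gamma(\eta,A)\in\cP$.

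We assume that $f$ and $\Gamma$ are Borel, that $f$ is positive, bounded and continuous in its first argument on $\cA$, and that $\Gamma(\eta,x)$ is symmetric and continuous in $x\in\cA^k$. Continuity is automatic when $\cA$ is finite. Call the resulting symmetric model $P^{(n)}$. We say that \textit{contagion is present} if, with positive probability, $\Gamma(\eta,\cdot)$ is not constant. Write $\preceq$ for the usual stochastic order.

\begin{assumption}[Monotonicity]\label{as:mono}
\mbox{}
\begin{enumerate}
\item[(i)] If $x\le x'$ coordinatewise, then $\Gamma(\eta,x)\preceq\Gamma(\eta,x')$.
\item[(ii)] If $\Gamma(\eta',x)\preceq\Gamma(\eta,x)$ for some $x$, then $f(\cdot\mid\eta)/f(\cdot\mid\eta')$ is nondecreasing on $\cA$.
\end{enumerate}
\end{assumption}

Part (i) says that larger treated outcomes do not lower untreated outcomes. Part (ii) says that a state which is at least as favorable for untreated members is also at least as favorable for treated members. It holds, for example, when $\eta$ is scalar, $f$ has a nondecreasing likelihood ratio, and the mean of $\Gamma(\eta,x)$ is strictly increasing in $\eta$. It does not restrict pairs of states whose untreated distributions are never ordered. Neither part restricts $\pi$.

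\begin{theorem}[Detecting contagion]\label{th:contagion}
Fix $k$, $\pi$, $f$ and $\Gamma$ as above.
\begin{enumerate}
\item[(i)] If $k=1$, or if contagion is absent, then $P^{(n)}$ is compatible for every $n$.
\item[(ii)] If $k\ge2$, Assumption~\ref{as:mono} holds, and contagion is present, then
\[
\lim_{n\to\infty}\Delta(P^{(n)})>0.
\]
In particular, $P^{(n)}$ is refutable for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

With one treated member, then, common causes can reproduce any contagion in this class. With two, no pattern of common causes can reproduce monotone contagion in large clusters, including patterns that lie outside the class or violate Assumption~\ref{as:mono}. Since $\Delta$ is 1-Lipschitz, the conclusion of (ii) survives perturbations of the model that are small in $W$.

The proof extends the product $U$ of Section~\ref{sec:example}. Under any law in $\cD$, a product $H(A_1,G)H(A_2,G)$ has nonnegative mean. We use the likelihood ratio of $f$ to build a function $H$ that cancels the confounding, and then tilt it so that contagion makes the mean negative.

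\subsection{The exact threshold in a linear model}\label{sec:linear}

Theorem~\ref{th:contagion} does not say how large the clusters must be. We can answer this exactly for the model
\begin{equation}\label{eq:linear}
Y_j=\tau_1+\eta+\varepsilon_j\quad(j\in Z),\qquad Y_j=\tau_0+\eta+\beta T_1+\varepsilon_j\quad(j\notin Z),
\end{equation}
where $\eta\sim N(0,s^2)$ and $\varepsilon_j\sim N(0,\sigma^2)$ are independent, $\sigma>0$ and $\beta\ge0$.

\begin{proposition}[Exact threshold]\label{prop:linear}
Let $2\le k\le n-2$.
\begin{enumerate}
\item[(i)] For every $s\ge0$, the model \eqref{eq:linear} is refutable if and only if $\beta(n-k)>2$.
\item[(ii)] Suppose that a further independent $N(0,\omega^2)$ shock, common to the cluster, is added to the untreated outcomes only. If $s\omega\ge s^2+\beta(ks^2+\sigma^2)$, the model is compatible for every such $n$.
\end{enumerate}
\end{proposition}

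The quantity $\beta(n-k)$ is the total change in untreated outcomes caused by a unit change in one treated outcome. Its critical value does not depend on the strength of the confounding. Part (i) shows why weak contagion requires large clusters. Part (ii) shows that a guarantee of power requires some restriction on the form of the confounding.

\section{Inference}\label{sec:inference}

\subsection{A lower confidence bound}

Let $\widehat Q$ be the empirical law of the $N$ cluster summaries. Define
\[
\widehat\delta_\alpha=\Delta(\widehat Q)-c_N(\alpha),\qquad
c_N(\alpha)=e_N+\sqrt{\frac{2\log(1/\alpha)}N},\qquad
e_N=\min_{M\in\{1,2,\dots\}}\Big(\frac4M+\frac{4^M}{\sqrt N}\Big).
\]
Then $e_N=O(1/\log N)$. If all potential outcomes are binary, we may instead take $e_N=2\sqrt{(k+1)/N}$.

\begin{theorem}[Validity, power and optimality]\label{th:test}
Let outcomes lie in $[0,1]$.
\begin{enumerate}
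\item[(i)] For every fixed population, $\Prob(\widehat\delta_\alpha\le\overline\delta)\ge1-\alpha$. In particular, the test that rejects when $\widehat\delta_\alpha>0$ is valid.
\item[(ii)] Under any model $P$ and for any $\gamma\in(0,1)$, we have $|\Delta(\widehat Q)-\Delta(P)|\le c_N(\gamma)$ with probability at least $1-\gamma$. Thus the test has power at least $1-\gamma$ whenever $\Delta(P)>c_N(\alpha)+c_N(\gamma)$, and it is consistent against every refutable symmetric model.
\item[(iii)] There are absolute constants $c,C>0$ such that, for $k=2$, $N\ge2$ and $n\ge C\log^2N$, every valid test has power at most $\alpha+2/N$ against some symmetric model with $\Delta(P)\ge c/\log N$.
\end{enumerate}
\end{theorem}

Symmetric models therefore fall into two groups: those against which this test is consistent, and those against which no valid test has power above its level. Under the conditions of Theorem~\ref{th:contagion}(ii), the power tends to one as $N$ and $n$ grow, at any relative rate. There is no conflict with \citet{gao}, because we measure separation by $\Delta(P)$, which can be zero when $\E\,\delta(Y)$ is large.

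\subsection{A directed test}

The slow rate in Theorem~\ref{th:test}(iii) is the price of searching over every feature of the untreated distribution. A simpler test uses only the untreated mean $\Bbar_i$, and it allows the size $n_i$ and the number treated $k_i$ to vary, with $2\le k_i<n_i$. Fix a function $h:[0,1]^2\to[-1,1]$ that is $L$-Lipschitz in its second argument, and let
\[
U_i=\frac1{k_i(k_i-1)}\sum_{\substack{j,l\in Z_i\\ j\ne l}}h\big(Y_{ij}(Z_i),\Bbar_i\big)\,h\big(Y_{il}(Z_i),\Bbar_i\big),\qquad
\xi_i=\frac1{n_i-1}+\frac{2Lk_i}{n_i}.
\]

\begin{proposition}[Directed test]\label{prop:directed}
Under Assumption~\ref{as:si}, $\E U_i\ge-\xi_i$. The test that rejects when
\[
\frac1N\sum_i(U_i+\xi_i)<-\sqrt{\frac{2\log(1/\alpha)}N}
\]
is valid. Its power is at least $1-\alpha$ if the mean of the left side is less than twice the right side.
\end{proposition}

A natural $h$ is a truncated residual from regressing treated outcomes on $\Bbar$ in a hold-out sample of clusters. In the motivating example, take $h(x,b)=x-b$. By \eqref{eq:example}, at a fixed level it suffices to have $n$ of order $(\beta\,\E\eta)^{-1}$ and $N$ of order $(\beta\,\E\eta)^{-2}$.

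\section{Discussion}\label{sec:discussion}

Stratified interference is often read as a statement of symmetry among the members of a cluster. It is stronger than that, and a two-stage experiment can refute it in fully symmetric settings. Whether it can do so depends on the design. For $k=1$, every summary law lies in $\cD$, so $\Delta\le3/(2n)$. For any $k$, drawing the $a_j$ i.i.d.\ from $F$ and the $b_j$ i.i.d.\ from $G$ gives $\Delta\le1/(2\sqrt k)+1/(2\sqrt r)$, which is small when both arms are large. A researcher who wants to learn whether the choice of recipients matters, and who has no useful covariates, should therefore consider treating a few members, but at least two, in each of many large clusters.

The results have limits. First, a rejection shows that some outcomes depend on who else is treated. It does not show that the treated members' outcomes are the channel, since their unobserved traits could be. Second, the inequalities have little force in small households, and the tests need many clusters. Third, for $k\ge2$ and non-Gaussian outcomes, our explicit characterization is only approximate, and the exact criterion is the variational one in Proposition~\ref{prop:sharp}. Finally, Theorem~\ref{th:contagion} excludes feedback from untreated to treated members. Extending it to simultaneous interactions, and sharpening the bounds with individual covariates, are natural next steps.

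\appendix
\section{Supplementary materials: Proofs}

We use four elementary facts about $w$.
\begin{enumerate}
\item[(a)] Between the empirical distributions of two lists of equal length, $w$ is the smallest mean absolute difference over all matchings. Matching by rank attains it.
\item[(b)] The empirical distribution of the quantiles $G^{-1}((j-\frac12)/m)$, $j=1,\dots,m$, is within $1/(2m)$ of $G$, since its distribution function rounds $G$ to a nearest multiple of $1/m$.
\item[(c)] The empirical distribution of $m$ i.i.d.\ draws from $G$ is at expected distance at most $1/(2\sqrt m)$ from $G$.
\item[(d)] The space $(\cP,w)$ is compact. Hence $\cS$ and $\cD$ are compact, being continuous images of the sets of laws on $[0,1]^{2n}$ and on $\cP^2$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:crt}}

Suppose that two assignments $z,z'$ of a cluster agree on its focal units. Some permutation that fixes each focal unit maps $z$ to $z'$. By symmetry, the focal outcomes have the same law under $P_z$ and $P_{z'}$. Clusters are independent, and $C$ is drawn using $\mathbf Z$ alone. So, given $C$, the focal outcomes are independent of $\mathbf Z$. The rejection probability given $C$ and the focal outcomes is therefore at most $\alpha$. \qed

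\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $Q$ be the summary law of $P$. Given $Y$ and $\epsilon>0$, let $(a,b)$ be the first rational pair, in a fixed enumeration, that attains $\delta(Y)$ to within $\epsilon$. Apply the same $Z$ to $Y$ and to $(a,b)$. By (a), the expected distance between the two summaries is at most $\E\,\delta(Y)+\epsilon$. The second summary has a law in $\cS$, which proves the inequality.

Now let $P$ be symmetric. Take a closest $Q'\in\cS$, generated by a random pair $(a,b)$. After a random relabeling we may assume that the pairs $(a_j,b_j)$ are exchangeable. The summary $O'_z$ of $(a,b)$ under $z$ then has law $Q'$ for every $z$. Fix an optimal coupling of $Q'$ and $Q$, and for each $z$ draw $O_z$ from its conditional law given $O'_z$. Define $Y(z)$ by giving the treated values in $O_z$ to the members of $z$ in the rank order of the $a_j$, and the untreated values to the other members in the rank order of the $b_j$. Break ties at random.

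This construction commutes with relabeling, so it generates a symmetric model with summary law $Q$. A symmetric model is determined by its summary law, because given the summary the outcomes are in uniformly random order within each arm. Hence $Y$ generates $P$. By (a), $\E\,\delta(Y)\le W(Q,Q')=\Delta(P)$. The last claim follows because $\delta(Y)=0$ exactly for stratified schedules. \qed

\subsection{Proof of Theorem~\ref{th:one}}

(i) Necessity is immediate. Conversely, given $b$, draw each $a_j$ from the conditional law, under $P_{\{j\}}$, of the treated outcome given that the untreated outcomes equal $(b_l)_{l\ne j}$. Then $(a_j,(b_l)_{l\ne j})$ has law $P_{\{j\}}$ for each $j$.

(ii) By (i), we need $q:\{0,1\}^n\to[0,\infty)$ with $q(v)+q(v')=p(e)$ for each edge $e=vv'$. Summing over the edges in one direction shows that such a $q$ has total mass one. If $q$ exists, the alternating sum along an odd walk from $v$ to $v'$ telescopes to $q(v)+q(v')\ge0$.

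Conversely, suppose that the inequalities hold. A closed walk has even length, and reversing it changes the sign of its alternating sum. If that sum were nonzero, repeating the walk in the suitable direction and appending one edge would violate an inequality. So every closed walk has alternating sum zero. For a walk $e_1,\dots,e_t$ from the origin to $v$, the number
\[
q_0(v)=p(e_t)-p(e_{t-1})+\dots\pm p(e_1)
\]
therefore depends only on $v$, and $q_0$ solves the edge equations. The inequalities say that $q_0(v)+q_0(v')\ge0$ whenever $v$ has even parity and $v'$ has odd parity. Let $c$ be the minimum of $q_0$ over even vertices. Subtracting $c$ on even vertices and adding it on odd vertices gives a nonnegative solution.

For the symmetric case with $n=3$ mentioned in the text, at most two of the three pairs in a binary triple disagree, which gives necessity. For sufficiency, let $\lambda_0,\lambda_1,\lambda_2$ be the probabilities of zero, one and two successes among the untreated, with $\lambda_1\le2/3$. Since $3\lambda_1/2\le3(\lambda_0+\lambda_2)$, we can choose $y_1\in[0,3\lambda_0]$ and $y_2\in[0,3\lambda_2]$ with sum $3\lambda_1/2$. Take $b$ exchangeable, with $0,1,2,3$ successes with probabilities $\lambda_0-y_1/3$, $y_1$, $y_2$, $\lambda_2-y_2/3$. \qed

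\subsection{Proof of Theorem~\ref{th:large}}

It suffices for the first claim to show that each of $\cS$ and $\cD$ lies within $3k/(2n)$ of the other.

Start from a random stratified schedule $(a,b)$. Let $\mu$ and $G^*$ be the empirical distributions of all $n$ entries of $a$ and of $b$. Draw $I_1,\dots,I_k$ independently and uniformly from $\{1,\dots,n\}$, and let $F^*$ be the empirical distribution of $a_{I_1},\dots,a_{I_k}$. The law of $(F^*,G^*)$ is in $\cD$. Complete $\{I_1,\dots,I_k\}$ to a set $Z$ of size $k$ by adding members at random. Then $Z$ is uniform and independent of $(a,b)$; let $(F,G)$ be the summary under $Z$. The expected number of repeated draws is at most $\binom k2/n$, so $\E\,w(F,F^*)\le(k-1)/(2n)$. Also, $G^*$ is a mixture that puts weight $r/n$ on $G$, so $w(G,G^*)\le k/n$. The total is less than $3k/(2n)$.

Conversely, start from a random pair $(\mu,G)$. Draw $a_1,\dots,a_n$ i.i.d.\ from $\mu$, and let $b_j=G^{-1}((j-\frac12)/n)$. The treated outcomes are exactly i.i.d.\ from $\mu$. By (b) and the mixture bound above, the untreated empirical distribution is within $1/(2n)+k/n\le3k/(2n)$ of $G$.

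The limit statement follows because $W(\cdot,\cD)$ is continuous and $\cD$ is closed.

Finally, let $k=2$ with binary outcomes. If $Q\in\cD$ and $\theta=\mu(\{1\})$, then $\Cov(A_1,A_2\mid G)=\Var(\theta\mid G)\ge0$. Conversely, put $p_1=\E[A_1\mid G]$ and $p_2=\E[A_1A_2\mid G]$, and suppose that $p_2\ge p_1^2$. Given $G$, let $\theta=p_2/p_1$ with probability $p_1^2/p_2$ and $\theta=0$ otherwise, taking $\theta=0$ if $p_1=0$. Then $\theta\in[0,1]$ has conditional moments $p_1$ and $p_2$, and these determine the law of an exchangeable binary pair. \qed

\subsection{Proof of Theorem~\ref{th:gauss}}

For a fixed stratified schedule,
\[
t_1T_1+t_0T_0=t_0\sum_jb_j+\sum_{j\in Z}(t_1a_j-t_0b_j).
\]
Its randomization variance is $\kappa(t_1^2S_a^2+t_0^2S_b^2-2t_1t_0S_{ab})$, where $S_a^2$, $S_b^2$ and $S_{ab}$ are the variances and covariance over the $n$ members, with divisor $n-1$. Sample variances are unbiased, so $\E S_a^2=\sigma_1^2$ and $\E S_b^2=\sigma_0^2$. By Cauchy--Schwarz, $|\E S_{ab}|\le\sigma_1\sigma_0$. The law of total variance gives \eqref{eq:var}.

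The difference between the two sides of \eqref{eq:var} is
\[
t_1^2D_1+t_0^2D_0+2t_1t_0\Cov(T_1,T_0)+2\kappa|t_1t_0|\sigma_1\sigma_0,
\]
which is nonnegative for all $t_1,t_0$ exactly when \eqref{eq:cov} holds.

For the converse, \eqref{eq:cov} lets us choose $c$ with $|c|\le\sigma_1\sigma_0$ and $|\Cov(T_1,T_0)+\kappa c|\le\sqrt{D_1D_0}$. Let $(M_1,M_0)$ be Gaussian with the mean of $(T_1,T_0)$, variances $D_1,D_0$, and covariance $\Cov(T_1,T_0)+\kappa c$. Independently, let $(g_j,g'_j)$, $j=1,\dots,n$, be i.i.d.\ centered Gaussian pairs with variances $\sigma_1^2,\sigma_0^2$ and covariance $c$. With bars denoting averages over all $n$ members, set
\[
a_j=M_1/k+g_j-\overline g,\qquad b_j=M_0/r+g'_j-\overline{g'}.
\]
The sums $\sum_{j\in z}(g_j-\overline g)$ and $\sum_{j\notin z}(g'_j-\overline{g'})$ have variances $\kappa\sigma_1^2$ and $\kappa\sigma_0^2$, and covariance $-\kappa c$. So this stratified schedule generates a symmetric Gaussian model with the given $\sigma_1,\sigma_0$ and the given mean and covariance matrix of $(T_1,T_0)$. These seven numbers determine the two means, two variances and three covariances of a symmetric Gaussian model. \qed

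\subsection{Proof of Theorem~\ref{th:contagion}}

(i) If $k=1$, draw $\eta$, then $A^*$ from $f(\cdot\mid\eta)$, and then $b_1,\dots,b_n$ i.i.d.\ from $\Gamma(\eta,A^*)$. Theorem~\ref{th:one}(i) applies. If contagion is absent, draw $\eta$, and then independently draw the $a_j$ i.i.d.\ from $f(\cdot\mid\eta)$ and the $b_j$ i.i.d.\ from the common value of $\Gamma(\eta,\cdot)$.

(ii) Let $Q$ be the law of $(F,\Gamma(\eta,A))$, where $F$ is the empirical distribution of $A$. By (c), the summary laws of $P^{(n)}$ converge to $Q$. By Theorem~\ref{th:large}, it suffices to show that $Q\notin\cD$.

\paragraph{Step 1: Isolating two treated members.}
Let $u=\max\cA$ and $v=\min\cA$, and write $m(G)$ for the mean of $G$. Stochastically ordered distributions with equal means are equal. So contagion and Assumption~\ref{as:mono}(i) imply that, with positive probability, the mean of $\Gamma(\eta,(u,\dots,u))$ exceeds that of $\Gamma(\eta,(v,\dots,v))$. Change the coordinates from $v$ to $u$ one at a time. No change lowers the mean, and some change raises it with positive probability. Since $k\ge2$, we can group that change with an adjacent one. By the symmetry of $\Gamma$, there are thus $x_3,\dots,x_k\in\{u,v\}$ such that
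\[
\Gamma_1(\eta)=\Gamma(\eta,(u,u,x_3,\dots,x_k))\quad\text{and}\quad\Gamma_0(\eta)=\Gamma(\eta,(v,v,x_3,\dots,x_k))
\]
satisfy $\Gamma_0\preceq\Gamma_1$ everywhere, and $m(\Gamma_0)<m(\Gamma_1)$ with positive probability.

Put $f_1(\eta)=f(u\mid\eta)$, $f_0(\eta)=f(v\mid\eta)$ and $\rho(d\eta)=\prod_{l\ge3}f(x_l\mid\eta)\,\pi(d\eta)$. The measure $\rho$ is finite and has the same null sets as $\pi$. For $\psi:\cP\to[0,\infty]$, define
\[
J(\psi)=\int\Big\{f_1^2\,\psi(\Gamma_1)+\frac{f_0^2}{\psi(\Gamma_0)}-2f_1f_0\Big\}\,d\rho.
\]

\paragraph{Step 2: A function with $J(\psi)<0$.}
Let $\ell=f_0/f_1$, and define
\[
\Lambda(G)=\inf\{\ell(\eta'):\Gamma_0(\eta')\preceq G\},\qquad\inf\emptyset=\infty.
\]
The order $\preceq$ is closed, so each set $\{\Lambda<t\}$ is the projection of a Borel set. Such projections are measurable for the completion of any finite Borel measure \citep[Theorem 21.10]{kechris}, so the integrals below are defined.

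By Assumption~\ref{as:mono}(ii), $\Gamma_0(\eta')\preceq\Gamma_0(\eta)$ implies $\ell(\eta')\ge\ell(\eta)$. Also, $\eta'=\eta$ is allowed in the infimum for both $G=\Gamma_0(\eta)$ and $G=\Gamma_1(\eta)$. Hence
\[
\Lambda(\Gamma_0(\eta))=\ell(\eta),\qquad\Lambda(\Gamma_1(\eta))\le\ell(\eta).
\]
For $\psi_t(G)=\Lambda(G)e^{-tm(G)}$, it follows that
\[
J(\psi_t)\le\int f_1f_0\,\big\{e^{-tm(\Gamma_1)}+e^{tm(\Gamma_0)}-2\big\}\,d\rho.
\]
The right side vanishes at $t=0$. Its derivative there is $-\int f_1f_0\{m(\Gamma_1)-m(\Gamma_0)\}\,d\rho$, which is negative by Step 1. So $J(\psi_t)<0$ for some $t>0$.

\paragraph{Step 3: Making the function continuous.}
Up to a constant, $J(\psi)=\int\psi\,d\lambda_1+\int\psi^{-1}\,d\lambda_0$ for two finite Borel measures $\lambda_1,\lambda_0$ on $\cP$. Truncate $\psi_t$ to $[1/M,M]$, where $M\ge1$. The truncation is at most $\max(\psi_t,1)$, and its reciprocal is at most $\max(1/\psi_t,1)$. By dominated convergence, $J$ stays negative for large $M$. Now approximate the truncation in $L^1(\lambda_1+\lambda_0)$ by continuous functions with values in $[1/M,M]$. Since the reciprocal is Lipschitz on this interval, we obtain a continuous $\psi:\cP\to[1/M,M]$ with $J(\psi)<0$.

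\paragraph{Step 4: A violated inequality.}
For $x\in\cA$ and $\epsilon>0$, let $\chi_x$ be the indicator of $(x-\epsilon,x+\epsilon)$ divided by the $\nu$-measure of that interval, which is positive. Define
\[
H(y,G)=\psi(G)^{1/2}\chi_u(y)-\psi(G)^{-1/2}\chi_v(y),\qquad
\Phi=H(A_1,G)\,H(A_2,G)\prod_{l\ge3}\chi_{x_l}(A_l),
\]
where $A_1,\dots,A_k$ lists the atoms of $F$, with multiplicity, in random order. Under any law in $\cD$,
\[
\E\,\Phi=\E\bigg[\Big(\int H(y,G)\,\mu(dy)\Big)^2\prod_{l\ge3}\int\chi_{x_l}\,d\mu\bigg]\ge0.
\]
Under $Q$, the pair $((A_1,\dots,A_k),G)$ is distributed as $(A,\Gamma(\eta,A))$, because $A$ is exchangeable given $\eta$ and $\Gamma$ is symmetric. We have
\[
H(A_1,G)H(A_2,G)=\psi(G)\chi_u(A_1)\chi_u(A_2)+\frac{\chi_v(A_1)\chi_v(A_2)}{\psi(G)}-\chi_u(A_1)\chi_v(A_2)-\chi_v(A_1)\chi_u(A_2).
\]
Given $\eta$, each of the four resulting terms of $\E\,\Phi$ is the $\nu^k$-average of a continuous function over a box that shrinks to a point. These functions are bounded uniformly in $\eta$. By bounded convergence, $\E_Q\Phi\to J(\psi)<0$ as $\epsilon\to0$. Hence $\E_Q\Phi<0$ for some $\epsilon$, and $Q\notin\cD$. \qed

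\subsection{Proof of Proposition~\ref{prop:linear}}

Both models are symmetric and Gaussian with $\sigma_1=\sigma_0=\sigma$, so Theorem~\ref{th:gauss} applies.

(i) Put $R=\beta r$. The case $t_0=0$ of \eqref{eq:var} holds because $\Var(T_1)\ge k\sigma^2\ge\kappa\sigma^2$. By scaling, it remains to consider $(t_1,t_0)=(t,-1)$. With $y=t-R$,
\begin{align*}
\Var(tT_1-T_0)&=s^2(ky-r)^2+\sigma^2(ky^2+r)\\
&=(s^2+\sigma^2/n)(ky-r)^2+\kappa\sigma^2(y+1)^2.
\end{align*}
If $t<0$, then $|y|\ge|t|$, and the first line is at least $\kappa\sigma^2(t^2+1)\ge\kappa\sigma^2(|t|-1)^2$. If $t\ge0$, the second line shows that \eqref{eq:var} is equivalent to
\begin{equation}\label{eq:R}
(s^2+\sigma^2/n)(ky-r)^2+\kappa\sigma^2(2-R)(2t-R)\ge0.
\end{equation}
For $R>2$, this fails at $t=R+r/k$. Now let $0\le R\le2$. If $t\ge R/2$, both terms are nonnegative. If $0\le t<R/2$, then $y<0$, and the first term is at least $\sigma^2(k|y|+r)^2/n\ge4\kappa\sigma^2|y|$. The second is at least $-2\kappa\sigma^2|y|$, because $R-2t\le|y|$. So \eqref{eq:R} holds.

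(ii) Here $D_1\ge k^2s^2$, $D_0\ge r^2\omega^2$ and $\Cov(T_1,T_0)=kr\{s^2+\beta(ks^2+\sigma^2)\}$. The stated condition therefore implies \eqref{eq:cov}. \qed

\subsection{Proof of Theorem~\ref{th:test}}

We first show that if the summaries are independent with average law $\overline Q$, then
\begin{equation}\label{eq:conc}
\Prob\{W(\widehat Q,\overline Q)>c_N(\gamma)\}\le\gamma.
\end{equation}
Given a distribution in $\cP$, move its mass to the midpoints of $M$ equal cells and then apply (b) with $m=M$. This moves it by at most $1/M$, to one of $\binom{2M-1}M\le4^M$ distributions. So each summary can be rounded, at a cost of at most $2/M$, to one of at most $16^M$ points. The space has diameter at most two, so the distance between the two rounded laws is at most the sum of the absolute differences of their masses. A point of rounded $\overline Q$-mass $q$ contributes at most $\sqrt{q/N}$ in expectation. By Cauchy--Schwarz, $\E\,W(\widehat Q,\overline Q)\le4/M+4^M/\sqrt N$.

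For binary outcomes, a summary is a treated count $t\in\{0,\dots,k\}$ together with an untreated mean. Let $K_t(b)$ be the mass that $\widehat Q-\overline Q$ gives to $\{t\}\times[0,b]$, and let $q_t$ be the $\overline Q$-probability of the count $t$. A 1-Lipschitz function of the summary is bounded by one after centering. Kantorovich duality and integration by parts give
\[
\E\,W(\widehat Q,\overline Q)\le\sum_t\E\Big\{|K_t(1)|+\int_0^1|K_t(b)|\,db\Big\}\le2\sum_t\sqrt{q_t/N}\le2\sqrt{(k+1)/N}.
\]
In both cases, changing one summary changes $W(\widehat Q,\overline Q)$ by at most $2/N$. By the bounded differences inequality \citep{mcdiarmid}, it exceeds its mean by more than $x$ with probability at most $e^{-Nx^2/2}$. This proves \eqref{eq:conc}.

(i) For a fixed population, apply Proposition~\ref{prop:sharp} to the schedule of a uniformly chosen cluster. This gives $\Delta(\overline Q)\le\overline\delta$. Since $\Delta$ is 1-Lipschitz, the claim follows from \eqref{eq:conc}.

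(ii) Under a model $P$, the average law $\overline Q$ is the summary law of $P$. Apply \eqref{eq:conc}, and use Proposition~\ref{prop:sharp} for the last claim.

(iii) Let $M=\lceil24\log_2N\rceil$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov}, there is a set $V\subset\{0,1\}^M$ with $|V|\ge2^{M/8}\ge N^3$ and pairwise Hamming distances at least $M/8$. For $v\in V$, let $G_v$ be the empirical distribution of the points $(l-1+v_l)/M$, $l=1,\dots,M$. By (a), these distributions are at least $\epsilon=1/(8M)$ apart.

For signs $\zeta\in\{-1,1\}^V$, define a symmetric model $P^\zeta$ as follows. Draw $v$ uniformly from $V$, and draw the untreated outcomes i.i.d.\ from $G_v$. Draw the treated pair uniformly from $\{00,11\}$ if $\zeta_v=1$, and from $\{01,10\}$ otherwise. Let $P^0$ be the same model with two independent fair coins as the treated pair. It is compatible: draw $v$, then take the $a_j$ to be fair coins and the $b_j$ i.i.d.\ from $G_v$.

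Call $\zeta$ good if at least a quarter of its entries equal $-1$. For such $\zeta$, consider
\[
\varphi(F,G)=(2A_1-1)(2A_2-1)\max_{v:\,\zeta_v=-1}\{1-w(G,G_v)/\epsilon\}_+ .
\]
This function is Lipschitz with constant $\max(4,1/\epsilon)=1/\epsilon$, and its mean is nonnegative under every law in $\cD$. Under $P^\zeta$, with the untreated empirical distribution replaced by $G_v$, its mean is at most $-1/4$. By (c) and Theorem~\ref{th:large},
\[
\Delta(P^\zeta)\ge\frac\epsilon4-\frac1{2\sqrt{n-2}}-\frac3n\ge\frac\epsilon8
\]
when $n\ge C\log^2N$ for a suitable $C$.

Now take the signs to be independent and fair. Given that the $N$ clusters draw distinct values of $v$, the data have the same law as under $P^0$. A repeated value has probability at most $N^2/(2|V|)\le1/(2N)$. By Chebyshev's inequality, $\zeta$ fails to be good with probability at most $4/|V|\le1/N$. So the average power of a valid test over good $\zeta$ is at most $\alpha+3/(2N)$. \qed

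\subsection{Proofs of Proposition~\ref{prop:directed} and Equation~\eqref{eq:example}}

Fix a stratified schedule. Let $\overline b$ be the mean of all $n$ entries of $b$, and put $h_j=h(a_j,\overline b)$. Since $|\Bbar-\overline b|\le k/n$, replacing $\Bbar$ by $\overline b$ changes $U$ by at most $2Lk/n$. After this replacement, the expectation is
\[
\frac{(\sum_jh_j)^2-\sum_jh_j^2}{n(n-1)}\ge-\frac1{n-1}.
\]
The $U_i$ are independent and lie in $[-1,1]$. So their mean deviates from its expectation by more than $x$ in a given direction with probability at most $e^{-Nx^2/2}$. This gives both validity and power.

For \eqref{eq:example}, write $T_1=A_1+A_2$. Given $\eta$ and $A$, the variable $\Bbar$ has mean $\eta+\beta T_1$ and variance at most $1/\{4(n-2)\}$. Moreover,
\[
\E[(A_1-\eta-\beta T_1)(A_2-\eta-\beta T_1)\mid\eta]=-\beta\Var(T_1\mid\eta)+\beta^2\,\E[T_1^2\mid\eta]=-2\beta\eta\{1-\eta-\beta(1+\eta)\}.
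\]
The term in braces is at least $1/8$ when $\eta\le1/2$ and $\beta\le1/4$. \qed

\begin{thebibliography}{99}\small

\bibitem[Aronow(2012)]{aronow} Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. \textit{Sociological Methods \& Research} 41, 3--16.

\bibitem[Athey et~al.(2018)]{aei} Athey, S., D. Eckles, and G. W. Imbens (2018). Exact $p$-values for network interference. \textit{Journal of the American Statistical Association} 113, 230--240.

\bibitem[Baird et~al.(2018)]{baird} Baird, S., J. A. Bohren, C. McIntosh, and B. \"Ozler (2018). Optimal design of experiments in the presence of interference. \textit{Review of Economics and Statistics} 100, 844--860.

\bibitem[Basse and Feller(2018)]{bf} Basse, G. and A. Feller (2018). Analyzing two-stage experiments in the presence of interference. \textit{Journal of the American Statistical Association} 113, 41--55. arXiv:1608.06805.

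\bibitem[Basse et~al.(2019)]{bft} Basse, G., A. Feller, and P. Toulis (2019). Randomization tests of causal effects under interference. \textit{Biometrika} 106, 487--494.

\bibitem[Bell(1964)]{bell} Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. \textit{Physics} 1, 195--200.

\bibitem[Choi(2024)]{choi} Choi, D. (2024). Agnostic characterization of interference in randomized experiments. arXiv:2410.13142.

\bibitem[Diaconis and Freedman(1980)]{diaconis} Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. \textit{Annals of Probability} 8, 745--764.

\bibitem[Egami and Tchetgen~Tchetgen(2024)]{egami} Egami, N. and E. J. Tchetgen Tchetgen (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. \textit{Journal of the Royal Statistical Society, Series B} 86, 487--511.

\bibitem[Fine(1982)]{fine} Fine, A. (1982). Hidden variables, joint probability, and the Bell inequalities. \textit{Physical Review Letters} 48, 291--295.

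\bibitem[Gao et~al.(2026)]{gao} Gao, C., C. Harshaw, F. S\"avje, and Y. Wang (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

\bibitem[Graham(2008)]{graham} Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. \textit{Econometrica} 76, 643--660.

\bibitem[Holland and Rosenbaum(1986)]{holland} Holland, P. W. and P. R. Rosenbaum (1986). Conditional association and unidimensionality in monotone latent variable models. \textit{Annals of Statistics} 14, 1523--1543.

\bibitem[Hoshino and Yanagi(2023)]{hy} Hoshino, T. and T. Yanagi (2023). Conditional randomization tests for the specification of interference structure. Preprint.

\bibitem[Hudgens and Halloran(2008)]{hh} Hudgens, M. G. and M. E. Halloran (2008). Toward causal inference with interference. \textit{Journal of the American Statistical Association} 103, 832--842.

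\bibitem[Kechris(1995)]{kechris} Kechris, A. S. (1995). \textit{Classical Descriptive Set Theory}. Springer.

\bibitem[Liu and Hudgens(2014)]{liu} Liu, L. and M. G. Hudgens (2014). Large sample randomization inference of causal effects in the presence of interference. \textit{Journal of the American Statistical Association} 109, 288--301.

\bibitem[Manski(1993)]{manski93} Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. \textit{Review of Economic Studies} 60, 531--542.

\bibitem[Manski(2013)]{manski13} Manski, C. F. (2013). Identification of treatment response with social interactions. \textit{Econometrics Journal} 16, S1--S23.

\bibitem[McDiarmid(1989)]{mcdiarmid} McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bibitem[Neyman(1923)]{neyman} Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \textit{Statistical Science} 5 (1990), 465--472.

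\bibitem[Puelz et~al.(2022)]{puelz} Puelz, D., G. Basse, A. Feller, and P. Toulis (2022). A graph-theoretic approach to randomization tests of causal effects under general interference. \textit{Journal of the Royal Statistical Society, Series B} 84, 174--204.

\bibitem[Robins et~al.(2015)]{robins} Robins, J. M., T. J. VanderWeele, and R. D. Gill (2015). A proof of Bell's inequality in quantum mechanics using causal interactions. \textit{Scandinavian Journal of Statistics} 42, 329--335.

\bibitem[Rosenbaum(1984)]{rosenbaum} Rosenbaum, P. R. (1984). Testing the conditional independence and monotonicity assumptions of item response theory. \textit{Psychometrika} 49, 425--435.

\bibitem[Shalizi and Thomas(2011)]{shalizi} Shalizi, C. R. and A. C. Thomas (2011). Homophily and contagion are generically confounded in observational social network studies. \textit{Sociological Methods \& Research} 40, 211--239.

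\bibitem[Sobel(2006)]{sobel} Sobel, M. E. (2006). What do randomized studies of housing mobility demonstrate? \textit{Journal of the American Statistical Association} 101, 1398--1407.

\bibitem[Suppes and Zanotti(1981)]{suppes} Suppes, P. and M. Zanotti (1981). When are probabilistic explanations possible? \textit{Synthese} 48, 191--199.

\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Ver~Steeg and Galstyan(2013)]{versteeg} Ver Steeg, G. and A. Galstyan (2013). Statistical tests for contagion in observational social network studies. In \textit{Proceedings of the 16th International Conference on Artificial Intelligence and Statistics}.

\end{thebibliography}
\end{document}
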